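# DISTRIBUTED RECURSIVE LEAST-SQUARES WITH GROWING CENSORING THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Yu, Ling, Berberidis and Giannakis gave an $O(\ln(t)/t)$ error bound for two censored distributed recursive least-squares (CD-RLS) algorithms. Their threshold is fixed, so a fixed fraction of the data is processed forever. We analyze these algorithms with any nondecreasing threshold $\tau(t)$. We assume Gaussian noise of known variance, bounded and conditionally exciting regressors, no forgetting, and a small consensus step size. Let $N(t)$ be the nominal number of data retained per node. For any fixed $\zeta\in(0,1]$, the mean-square deviation (MSD) is $O(1/N(t))$ whenever $N(t)\ge\tau(t)^{2+\zeta}$, with a constant independent of the thresholds. Thus, retaining $O((\ln t)^{1+\zeta})$ out of $t$ data suffices for convergence. If, in addition, $\tau(t)\to\infty$ and the regressors have constant conditional second moments, we find the exact limit of the scaled error. The first algorithm then pools the data of the whole network, while the second does no better than isolated nodes to first order. Finally, when $\tau(t)-\sqrt{2\ln t}$ has a limit, the time-averaged MSD vanishes if and only if this limit is nonpositive.

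***Index Terms***— Distributed networks, recursive least-squares, data-adaptive censoring, growing thresholds

## 1. INTRODUCTION

The nodes of a sensor or server network often receive more data than they can afford to process and share. Data-adaptive censoring lets a node skip every observation that its current estimate already predicts well. Wang et al. [1] built two distributed regression algorithms on this idea. CD-RLS-1 saves computation, and CD-RLS-2 also saves communication.

With a fixed threshold, the saving is a constant factor, and the numbers of updates and messages still grow linearly in time. In this paper we let the threshold grow, so that the censoring ratio tends to one. We ask how fast it may grow, and what accuracy the remaining data deliver. The difficulty is that a large threshold makes the retention probability exponentially sensitive to the current error, while every retained innovation is large.

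### 1.1. Related Works

The algorithms of [1] combine the distributed RLS of [3] with the adaptive censoring of [4]. Theorem 1 of [1] states an $O(\ln(t)/t)$ bound on the MSD for a fixed threshold, a small step size and large $t$. Its hypotheses include conditions on the censoring indicators, which the algorithm itself generates. The journal version [2] gives this rate for the squared mean of the error norm. It further assumes that the information matrices grow linearly, which fails when the retained fraction vanishes. For a single node with i.i.d. regressors and a fixed threshold, [4, Proposition 3] states a bound of order $1/t$.

Observation-driven scheduling toward a central estimator is studied in [5]. Distributed estimators with decaying communication rates appear in [6] and [7], and the latter uses growing trigger thresholds. These two schemes censor messages, while the nodes continue to process their own observations. Here the observations themselves are discarded.

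Several of our tools are borrowed. The quadratic Lyapunov function and the log-determinant bound come from the least-squares theory of Lai and Wei [8], carried over to networks in [9]. The conditional excitation condition follows Guo [10]. That consensus on a faster time scale pools the information of a network is the mechanism used by Kar, Moura and Poor [11].

### 1.2. Our Contributions and Paper Organization

Under the assumptions listed in the abstract, we replace Theorem 1 of [1] by a finite-time bound that is uniform over threshold sequences (Theorem 1). We then give the exact error under diverging thresholds, for regressors with constant conditional second moments (Theorem 2). Both results require $N(t)\ge\tau(t)^{2+\zeta}$. Without that requirement, we show that $\sqrt{2\ln t}$ is the critical threshold for the time-averaged MSD (Theorem 3).

Section 2 describes the model and the algorithms. Section 3 states the theorems (Section 3.1) and derives threshold rules (Section 3.2). Section 4 contains the proofs.

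**Notation.** Vectors and matrices are boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|X\|_k=(E|X|^k)^{1/k}$, and $E[X;\mathcal A]=E[X1_{\mathcal A}]$. The standard Gaussian density is $\phi$, and $Q(z)=\int_z^\infty\phi(y)dy$.

## 2. ALGORITHM DEVELOPMENT

This section recalls the regression problem and writes the two strategies with a time-varying threshold.

### 2.1. Problem Statement

A connected undirected graph has $J\ge2$ nodes and neighbor sets $\mathcal N_j$. In slot $t=1,2,\ldots$, node $j$ observes $\mathbf h_j(t)\in\mathbb R^p$ and $x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t)$. Its estimate $\mathbf s_j(t)$ has error $\mathbf e_j(t)=\mathbf s_j(t)-\mathbf s_0$. Stack the errors in $\mathbf e(t)$, and let $\mathrm{MSD}(t)=E\|\mathbf e(t)\|^2$. Let $\mathbf L$ be the Kronecker product of the graph Laplacian with $\mathbf I_p$.

### 2.2. Censored D-RLS Revisited

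Throughout, the thresholds $0\le\tau(1)\le\tau(2)\le\cdots$ are finite and deterministic. Node $j$ starts from a deterministic $\mathbf s_j(0)$ and from $\boldsymbol\Phi_j(0)=\gamma^{-1}\mathbf I_p$, where $\gamma>0$. With $\sigma_j^2$ its noise variance and $\rho>0$ the step size, it computes

$$c_j(t)=1\{|x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1)|>\tau(t)\sigma_j\},\tag{1}$$

$$\boldsymbol\Phi_j(t)=\boldsymbol\Phi_j(t-1)+c_j(t)\mathbf h_j(t)\mathbf h_j^T(t),\tag{2}$$

$$\mathbf s_j(t)=\mathbf s_j(t-1)+\boldsymbol\Phi_j^{-1}(t)\Big(c_j(t)\mathbf h_j(t)\big[x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1)\big]-\frac\rho2b_j(t)\boldsymbol\delta_j(t-1)\Big),\tag{3}$$

$$\boldsymbol\delta_j(t)=\sum_{j'\in\mathcal N_j}[\mathbf s_j(t)-\mathbf s_{j'}(t)].\tag{4}$$

CD-RLS-1 has $b_j(t)=1$, and CD-RLS-2 has $b_j(t)=c_j(t)$.

Equation (4) is the telescoped form of the multiplier recursion of [1] with forgetting factor one. We take it as the definition for both strategies. In CD-RLS-2, a node that censors neither moves nor transmits. After one initial exchange, (4) can therefore be evaluated from the most recently received estimates.

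Node $j$ retains $n_j(t)=\sum_{r\le t}c_j(r)$ data. If its estimate were exact, its retention probability and expected count would be

$$q(t)=2Q(\tau(t)),\qquad N(t)=\sum_{r=1}^tq(r).\tag{5}$$

## 3. THEORETICAL ANALYSIS

This section presents the convergence results and explains how to choose the thresholds.

### 3.1. Convergence Analysis

Let the regressors and noises be adapted to a filtration $\{\mathcal F_t\}$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the regressors of slot $t$.

**Assumption 1.** *The noises $\epsilon_j(t)\sim\mathcal N(0,\sigma_j^2)$, with $\sigma_j>0$, are independent over $j$ and jointly independent of $\mathcal G_t$. The regressors satisfy $\|\mathbf h_j(t)\|\le H$. There are an integer $m\ge1$ and $\mu>0$ such that, for all $j$ and $n\ge0$,*

$$E\Big[\sum_{r=n+1}^{n+m}\mathbf h_j(r)\mathbf h_j^T(r)\,\Big|\,\mathcal F_n\Big]\succeq m\mu\mathbf I_p.\tag{6}$$

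The regressors may be nonstationary, dependent across nodes and time, and driven by past observations. The autoregressive regressors simulated in [1] satisfy (6) with $m=p$. Nothing is assumed about $c_j(t)$ or $\boldsymbol\Phi_j(t)$.

Condition (6) replaces the ergodicity hypothesis of [1] and is not implied by it. Some quantitative condition is needed: stationary ergodic regressors can all vanish during the first $t$ slots with probability of order $t^{-1/2}$, and then nothing is learned in those slots.

We call the graph and $p,\gamma,H,m,\mu,\sigma_1,\ldots,\sigma_J$ the *model constants*. Our main result follows.

**Theorem 1.** *Let Assumption 1 hold and fix $\zeta\in(0,1]$. There are $\rho_0,M>0$, depending only on $\zeta$ and the model constants, with the following property. For both strategies, every $\rho\le\rho_0$, every nondecreasing threshold sequence, and every $t\ge1$ such that*

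$$N(t)\ge\tau(t)^{2+\zeta},\tag{7}$$

*we have*

$$\mathrm{MSD}(t)\le\frac{M\,(1+\|\mathbf e(0)\|^2)}{N(t)},\tag{8}$$

$$E|n_j(t)-N(t)|\le M\big(1+\|\mathbf e(0)\|^2+N(t)^{1-\zeta/4}\big),\qquad j=1,\ldots,J.\tag{9}$$

Neither $M$ nor $\rho_0$ deteriorates as censoring becomes heavier. By (9), $N(t)$ is the actual number of retained data to first order. For a fixed threshold, (8) has order $1/(Q(\tau)t)$, whereas the leading term in [2] has order $\ln(t)/(Q(\tau)^2t)$.

The exact error requires one more condition.

**Assumption 2.** *For all $j$ and $t$, $E[\mathbf h_j(t)\mathbf h_j^T(t)|\mathcal F_{t-1}]=\mathbf R_j$, where $\mathbf R_j\succ\mathbf 0$ is deterministic.*

This holds for regressors that are i.i.d. in time, independent of the noise, and have nonsingular second moments. Under Assumption 2 we take $m=1$ and write $\mathbf R=\sum_i\mathbf R_i$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\zeta$ and $\rho\le\rho_0$ as in Theorem 1. Suppose that $\tau(t)\uparrow\infty$ and that (7) holds for all large $t$. Then, for every node $j$,*

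$$\lim_{t\to\infty}N(t)\,E[\mathbf e_j(t)\mathbf e_j^T(t)]=\begin{cases}\frac12\mathbf R^{-1}\big(\sum_{i=1}^J\sigma_i^2\mathbf R_i\big)\mathbf R^{-1}&\text{for CD-RLS-1},\\[1mm]\frac12\sigma_j^2\mathbf R_j^{-1}&\text{for CD-RLS-2}.\end{cases}\tag{10}$$

Hence the order in (8) cannot be improved. The limits depend neither on $\rho$ nor on the topology. For CD-RLS-2, the proof also covers $\rho=0$, so its messages bring no first-order gain over isolated nodes. When all nodes have the same $\sigma_j$ and $\mathbf R_j$, its MSD is asymptotically $J$ times that of CD-RLS-1.

To treat thresholds that violate (7), define

$$\overline{\mathrm{MSD}}(t)=\frac1t\sum_{r=0}^{t-1}\mathrm{MSD}(r),\qquad g(t)=\tau(t)-\sqrt{2\ln t}.$$

**Theorem 3.** *Let Assumption 1 hold. There are $\rho_0,M>0$, depending only on the model constants, such that the following hold for both strategies, every $\rho\le\rho_0$ and every nondecreasing threshold sequence.*

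*(a) For all $t\ge3$,*

$$\overline{\mathrm{MSD}}(t)\le M\Big(\max\{g(t),0\}^2+\frac{(\ln\ln t)^2+\|\mathbf e(0)\|^2}{\ln t}\Big).\tag{11}$$

*(b) If $\liminf_t g(t)>0$, then $\liminf_t\overline{\mathrm{MSD}}(t)>0$ for every initialization. In particular, $\mathrm{MSD}(t)$ does not tend to zero.*

So when $g(t)$ has a limit, $\overline{\mathrm{MSD}}(t)\to0$ exactly if that limit is at most zero. Where (7) fails, we prove convergence only for the time average.

### 3.2. Threshold Setting

Any nonincreasing retention schedule $q(t)\in(0,1]$ corresponds to the threshold $\tau(t)=Q^{-1}(q(t)/2)$. Theorem 1 covers the following choices for large $t$.

- The schedule $q(t)=t^{\omega-1}$, with $0<\omega<1$, gives $N(t)\sim t^\omega/\omega$ and $\mathrm{MSD}(t)=O(t^{-\omega})$.
- The schedule $q(t)=(\ln t)^\zeta/t$ for $t\ge3$ gives $\tau(t)^2\sim2\ln t$ and $N(t)\sim(\ln t)^{1+\zeta}/(1+\zeta)$. A CD-RLS-2 node then converges with $O((\ln t)^{1+\zeta})$ expected updates and broadcasts. The $O(p)$ test (1) still runs in every slot.
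- The threshold $\tau(t)=\max\{\sqrt{2\ln t}-\varepsilon,0\}$ gives $\mathrm{MSD}(t)\to0$ for every $\varepsilon>0$. By Theorem 3, convergence fails for $\tau(t)=\sqrt{2\ln t}+\varepsilon$.

## 4. PROOFS

We first prove a coarse moment bound valid for all threshold sequences. It confines the iterates to a region where a Lyapunov function contracts at the rate needed for Theorems 1 and 2.

Put $\beta=\rho/2$ and $\kappa=1/(1+\gamma H^2)$, and assume $5\gamma\beta\|\mathbf L\|\le\kappa$. The positive constants $C$ and $\nu_i$, and those implied by $\lesssim$ and $\asymp$, depend only on the model constants, on $\zeta$ and on a moment order $k$. They do not depend on $\beta$, $t$, $\mathbf e(0)$ or the thresholds.

### 4.1. Preliminaries

We use three standard martingale inequalities [12, 13]. For a filtration $\{\mathcal H_r\}$, write $\hat Y_r=E[Y_r|\mathcal H_{r-1}]$.

- **(M1)** If $Y_r\ge0$, not necessarily adapted, and $k\ge1$, then $\|\sum\hat Y_r\|_k\le k\|\sum Y_r\|_k$.
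- **(M2)** If $Y_r\ge0$ is adapted and $k\ge1$, then $\|\sum Y_r\|_k\lesssim\|\sum\hat Y_r\|_k+\|\max Y_r\|_k$.
- **(M3)** If $Y_r$ is adapted and $k\ge2$, then $\|\max_n|\sum_{r\le n}(Y_r-\hat Y_r)|\|_k\lesssim\|\sum Y_r^2\|_{k/2}^{1/2}$.

The last is Burkholder's square-function inequality combined with (M1).

For a threshold $\tau$ and $\xi\ge0$, define

$$\theta=1+\tau^2,\qquad q=2Q(\tau),\qquad w=2\tau\phi(\tau),\qquad a=q+w,$$

$$P(\xi)=Q(\tau-\xi)+Q(\tau+\xi),\qquad\Psi(\xi)=\xi^2P(\xi)+\xi P'(\xi).$$

For $\tau=\tau(r)$ we write $\theta(r)$, $a(r)$, $P_r$ and $\Psi_r$. The function $P$ is nondecreasing in $\xi$ and nonincreasing in $\tau$. For $X\sim\mathcal N(0,1)$ we have $a=E[X^2;|X|>\tau]$, so $a\le1$ and $a$ is nonincreasing in $\tau$. Mills' ratio gives $a\asymp\theta q$ and $E[X^4;|X|>\tau]\asymp\theta^2q$.

**Lemma 1.** *Let $c=1\{|X-\xi|>\tau\}$. Then $E[c]=P$, $E[cX]=-P'$ and $E[cX^2]=P+P''$. Moreover,*

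$$0\le P-q\le\Psi,\qquad\Psi\ge a\xi^2/4,\qquad E[cX^{2i}]\lesssim\theta^iP\quad(i=1,2),\tag{12}$$

$$|P'-w\xi|\lesssim\theta\xi\Psi,\qquad|P+P''-a|\lesssim\theta\Psi.\tag{13}$$

*Also $P'(\xi)\le\xi$, and $\sup_{0<\xi\le1}[P(\xi)+P'(\xi)/\xi]\to0$ as $\tau\to\infty$.*

*Proof.* The three identities follow by integration. We have

$$P'(\xi)=\phi(\tau-\xi)-\phi(\tau+\xi)=2\phi(\tau)e^{-\xi^2/2}\sinh(\tau\xi),$$

and the mean value theorem gives the last two claims.

Suppose $\xi\le1$. Convexity of $\sinh$ gives $P'(y)\le e^{1/2}(y/\xi)P'(\xi)$ for $0\le y\le\xi$, so $P-q\le\xi P'$. Also $P'\ge e^{-1/2}w\xi$, so $\Psi\ge a\xi^2/4$. Suppose $\xi>1$. Then $P\le\xi^2P\le\Psi$, and $P\ge P(1)\ge q+e^{-1/2}w/2\ge a/4$. The bound $E[cX^{2i}]\le\tau^{2i}P+E[X^{2i};|X|>\tau]$ completes (12).

Since $0\le\sinh y-y\le y^2\sinh y$, we have $|P'-w\xi|\le\tau^2\xi^2P'+w\xi^3$. Next,

$$P''-w=we^{-\xi^2/2}(\cosh(\tau\xi)-1)-\xi P'-w(1-e^{-\xi^2/2}).$$

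Since $\cosh y-1\le y\sinh y$, this gives $|P''-w|\le\theta\xi P'+w\xi^2$. Now (13) follows from (12). ∎

In slot $r$ we often omit the time index, and write $\mathbf e=\mathbf e(r-1)$ and $\boldsymbol\delta_j=\boldsymbol\delta_j(r-1)=(\mathbf{Le})_j$. Define

$$u_j=\mathbf h_j^T\mathbf e_j,\qquad\xi_j=|u_j|/\sigma_j,\qquad\ell_j=c_j\mathbf h_j^T\boldsymbol\Phi_j^{-1}(r)\mathbf h_j,$$

$$V(r)=\sum_j\mathbf e_j^T(r)\boldsymbol\Phi_j(r)\mathbf e_j(r),\qquad U(r)=\sum_jc_ju_j^2,$$

$$D(r)=\sum_j\Psi_r(\xi_j),\qquad\Delta(r)=\|\mathbf e(r)-\mathbf e(r-1)\|^2.$$

Let $I(r)=\beta\mathbf e^T\mathbf{Le}$ for CD-RLS-1 and $I(r)=0$ for CD-RLS-2. Note that $\|\mathbf e(r)\|^2\le\gamma V(r)$. Given $\mathcal G_r$, Lemma 1 applies to node $j$ with $\xi=\xi_j$ and $X=\pm\epsilon_j/\sigma_j$, the sign being that of $u_j$.

**Lemma 2.** *On every sample path,*

$$V(r)-V(r-1)\le-\nu_0[U(r)+\Delta(r)+I(r)]+2\sum_jc_ju_j\epsilon_j+C\sum_j\ell_j\epsilon_j^2+C\beta\|\mathbf e\|^2\sum_jc_j.\tag{14}$$

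*Furthermore,*

$$E[c_ju_j\epsilon_j|\mathcal G_r]=-\sigma_j^2\xi_jP_r'(\xi_j),\qquad E\Big[-\nu_0U(r)+2\sum_jc_ju_j\epsilon_j\,\Big|\,\mathcal G_r\Big]\le-\nu_1D(r).\tag{15}$$

*Proof.* Let $\mathbf y_j=c_j\mathbf h_j(\epsilon_j-u_j)-\beta b_j\boldsymbol\delta_j$ and $T_j=\mathbf y_j^T\boldsymbol\Phi_j^{-1}(r)\mathbf y_j$. By (2) and (3), $\Delta(r)\le\gamma\sum_jT_j$ and

$$V(r)-V(r-1)=\sum_j\big[-c_ju_j^2+2c_ju_j\epsilon_j-2\beta b_j\mathbf e_j^T\boldsymbol\delta_j+T_j\big].$$

The matrix inversion lemma gives $\ell_j\le(1-\kappa)c_j$. Apply the Cauchy–Schwarz inequality to the $u_j$, $\epsilon_j$ and $\boldsymbol\delta_j$ terms of $\mathbf y_j$, with weights $1-\kappa/2$, $\kappa/4$ and $\kappa/4$. This yields

$$(1+\kappa/4)T_j\le(1-\kappa/4)c_ju_j^2+(5/\kappa)\big(\ell_j\epsilon_j^2+\gamma\beta^2b_j\|\boldsymbol\delta_j\|^2\big).$$

It remains to bound $\sum_jb_j[-2\beta\mathbf e_j^T\boldsymbol\delta_j+5\gamma\beta^2\|\boldsymbol\delta_j\|^2/\kappa]$. For CD-RLS-1 this sum is at most $-I(r)$, because $\|\mathbf{Le}\|^2\le\|\mathbf L\|\mathbf e^T\mathbf{Le}$. For CD-RLS-2 it is at most $3\beta\|\mathbf L\|\|\mathbf e\|^2\sum_jc_j$. This proves (14), and Lemma 1 gives (15). ∎

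The constant in the next lemma does not depend on $f$. This is what makes our bounds uniform in the threshold.

**Lemma 3.** *There is $\eta>0$, depending only on the model constants, such that for all $n\ge0$ and all nondecreasing $f:[0,\infty)\to[0,1]$,*

$$f(2\eta\|\mathbf e(n)\|)\,\|\mathbf e(n)\|^2\lesssim E\Big[\sum_{r=n+1}^{n+m}\Big(\sum_jf(\xi_j(r))\xi_j(r)^2+\Delta(r)\Big)\Big|\,\mathcal F_n\Big].$$

*Proof.* Set $\vartheta=\sqrt{\mu/(8J)}$ and $\eta=\vartheta/(2\max_j\sigma_j)$. Assume $\mathbf e(n)\ne\mathbf 0$, and let $j$ maximize $\|\mathbf e_j(n)\|$. The variable $Y=\max_{n<r\le n+m}|\mathbf h_j^T(r)\mathbf e_j(n)|$ satisfies $Y\le H\|\mathbf e_j(n)\|$. By (6), $E[Y^2|\mathcal F_n]\ge\mu\|\mathbf e_j(n)\|^2$. Hence $Y\ge2\vartheta\|\mathbf e(n)\|$ with conditional probability at least $\mu/(2H^2)$.

On that event, take a maximizing $r$. Either $|u_j(r)|\ge\vartheta\|\mathbf e(n)\|$, or $H\|\mathbf e(r-1)-\mathbf e(n)\|\ge\vartheta\|\mathbf e(n)\|$. In the first case $\xi_j(r)\ge2\eta\|\mathbf e(n)\|$. In the second, $mH^2\sum_{i=n+1}^{n+m}\Delta(i)\ge\vartheta^2\|\mathbf e(n)\|^2$. Each case gives the claim. ∎

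### 4.2. Bounds for Arbitrary Nondecreasing Thresholds

Let $L_t=\ln(t+2)$ and $\Lambda(t)=L_t\ln(2+N(t)+L_t)$. Define

$$A(t)=\max_{0\le r\le t}V(r)+\sum_{r=1}^t[U(r)+D(r)+\Delta(r)+I(r)],$$

$$B(t)=\sum_{r=1}^tP_r(\eta\|\mathbf e(r-1)\|)\,\|\mathbf e(r-1)\|^2.$$

**Lemma 4.** *Let $k\ge2$. If $\beta$ is below a positive constant depending only on $k$ and the model constants, then for all $t\ge1$,*

$$\|A(t)\|_k+\|B(t)\|_k\lesssim\|\mathbf e(0)\|^2+\Lambda(t).$$

*Proof.* All moments are finite, because the error recursion has bounded coefficients and Gaussian inputs. We omit the argument $t$ from $A$ and $B$.

*Step 1: bounding $B$ by $A$.* The first $m$ terms of $B$ total at most $m\gamma A$. For $r>m$, put $n=r-1-m$. By considering whether $\|\mathbf e(r-1)\|\le2\|\mathbf e(n)\|$, we bound the $r$th term by

$$4P_r(2\eta\|\mathbf e(n)\|)\|\mathbf e(n)\|^2+4m\sum_{i=n+1}^{n+m}\Delta(i).$$

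We have $P_r\le P_i$ for $i\le r$. So Lemma 3 with $f=P_r$ bounds the first summand by $CE[\sum_{i=n+1}^{n+m}(D(i)+\Delta(i))|\mathcal F_n]$. Summing over $r$ and using (M1) gives $\|B\|_k\lesssim\|A\|_k$.

*Step 2: the coupling term.* Let $K=\sum_{r\le t}\|\mathbf e(r-1)\|^2\sum_jc_j(r)$. By considering whether $\xi_j\ge\eta\|\mathbf e\|$, we get

$$P_r(\xi_j)\|\mathbf e\|^2\le\eta^{-2}\Psi_r(\xi_j)+P_r(\eta\|\mathbf e\|)\|\mathbf e\|^2.$$

Thus the $\mathcal G_r$-conditional means of the terms of $K$ total at most $\eta^{-2}A+JB$. Each term is at most $J\gamma A$. By (M2) and Step 1, $\|K\|_k\lesssim\|A\|_k$.

*Step 3: summation.* Let $\epsilon_*=\max_{j,\,r\le t}|\epsilon_j(r)|$, so that $\|\epsilon_*^2\|_{2k}\lesssim L_t$. Center $2\sum_jc_ju_j\epsilon_j$ given $\mathcal G_r$, and let $M_*$ be the largest absolute value of the resulting martingale up to time $t$. By (M3),

$$\|M_*\|_k\lesssim\|\epsilon_*^2A\|_{k/2}^{1/2}\lesssim(L_t\|A\|_k)^{1/2}.$$

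Sum (14) up to each time not exceeding $t$, and move the conditional means in the first identity of (15) to the left. This bounds every part of $A$ except $\sum_{r,j}\xi_j^2P_r(\xi_j)$. By (M1), the norm of that part is at most $C\|\sum_rU(r)\|_k$. Therefore

$$\|A\|_k\lesssim\|\mathbf e(0)\|^2+(L_t\|A\|_k)^{1/2}+L_t\Big\|\sum_{r,j}\ell_j(r)\Big\|_{2k}+\beta\|A\|_k.$$

For small $\beta$, the last term is absorbed on the left. The square root is absorbed at the cost of an added $CL_t$.

*Step 4: the logarithm.* Let $\bar n=\sum_jn_j(t)$. Since $\ell_j(r)=1-\det\boldsymbol\Phi_j(r-1)/\det\boldsymbol\Phi_j(r)$,

$$\sum_{r,j}\ell_j(r)\le\sum_j\ln\det(\gamma\boldsymbol\Phi_j(t))\le Jp\ln(1+\gamma H^2\bar n).$$

Markov's inequality gives $\Pr(\bar n>(1+E\bar n)e^y)\le e^{-y}$. So the $L^{2k}$ norm of this sum is at most $C\ln(2+E\bar n)$. By (12), $E\bar n\le JN(t)+EA$. Hence

$$\|A\|_k\le C\|\mathbf e(0)\|^2+CL_t\ln(2+N(t)+\|A\|_k).$$

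Apply $\ln y\le\ln y_0+y/y_0$ with $y_0=2+N(t)+2CL_t$, and absorb $\|A\|_k/2$. ∎

**Lemma 5.** *Under the conditions of Lemma 4, for each $t$ there are random variables $Z_1,Z_2\ge0$ with*

$$\|Z_1\|_k\lesssim1+\sqrt{N(t)},\qquad\|Z_2\|_k\lesssim\|\mathbf e(0)\|^2+\Lambda(t),$$

*such that, with $Z=Z_1+Z_2$, for all $j$ and $r\le t$,*

$$(\mu N(r)-Z_1)\mathbf I_p\preceq\boldsymbol\Phi_j(r)\preceq(H^2N(r)+Z)\mathbf I_p,\qquad|n_j(r)-N(r)|\le Z,\qquad V(r)\le Z_2.$$

*Under Assumption 2, also $\|\boldsymbol\Phi_j(r)-N(r)\mathbf R_j\|\le Z$.*

*Proof.* Split $c_j=c_j'+c_j''$, where $c_j'=c_jq(r)/P_r(\xi_j)$. Both parts lie in $[0,1]$. Their $\mathcal G_r$-conditional means are $q(r)$ and at most $D(r)$, respectively. Put $Z_2=A(t)+(1+H^2)\sum_{r\le t}\sum_jc_j''(r)$. Its norm bound follows from (M2) and Lemma 4.

By (M2) and (M3), the martingales $\sum(c_j'-q)$ and $\sum(c_j'-q)\mathbf h_j\mathbf h_j^T$ have maxima of $L^k$ norm at most $C(1+\sqrt{N(t)})$. Since $q$ is nonincreasing,

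$$H^2N(r)\mathbf I_p\succeq\sum_{i\le r}q(i)\mathbf h_j(i)\mathbf h_j^T(i)\succeq\sum_{1\le l\le r/m}q(lm)\sum_{i=(l-1)m+1}^{lm}\mathbf h_j(i)\mathbf h_j^T(i).$$

Center the $l$th block given $\mathcal F_{(l-1)m}$. By (6), the conditional means total at least $\mu(N(r)-m)\mathbf I_p$. By (M3), the centered sum has a maximum of $L^k$ norm at most $C\sqrt{N(t)}$. Under Assumption 2, so does $\sum q(\mathbf h_j\mathbf h_j^T-\mathbf R_j)$. Let $Z_1$ be $\gamma^{-1}+m\mu$ plus the sum of all these maxima. ∎

### 4.3. Proof of Theorem 1

Fix $t$ satisfying (7). Put $N=N(t)$, $\alpha=\zeta/10$ and $k=\lceil4/\alpha\rceil$. Since $N(r)\ge rq(r)$ and $\ln(1/q)\lesssim\theta$,

$$\Lambda(r)\lesssim[\theta(r)+\ln(2+N(r))]\,\ln(2+N(r)+\theta(r)).\tag{16}$$

Because $2/(2+\zeta)<1-3\alpha$, condition (7) gives $\theta(t)+\Lambda(t)+\sqrt N\lesssim(1+N)^{1-3\alpha}$. Lemma 5 now proves (9).

*Step 1: two simple cases.* If $N$ is below any fixed constant, (8) follows from $\mathrm{MSD}(t)\le\gamma EZ_2$. So assume that $N$ is large. If $\|\mathbf e(0)\|^2>N^{1-3\alpha}$, then

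$$\mathrm{MSD}(t)\le\frac{2EZ_2}{\mu N}+\gamma\|Z_2\|_2\Pr(Z_1>\mu N/2)^{1/2}\lesssim\frac{\|\mathbf e(0)\|^2}N.$$

We may thus assume $\|\mathbf e(0)\|^2\le N^{1-3\alpha}$, so that $\|Z\|_k\lesssim N^{1-3\alpha}$.

*Step 2: localization.* Let $r_0$ be the first time with $r_0\equiv t\pmod m$ and $N(r_0)\ge N^{1-\alpha}$. Then $N(r_0)\le N^{1-\alpha}+m$. For $r_0\le n\le t$, let $\mathcal A_n\in\mathcal F_n$ be the event that

$$V(n)\le N^{1-2\alpha}\quad\text{and}\quad\tfrac\mu2N(n)\mathbf I_p\preceq\boldsymbol\Phi_j(n)\preceq2H^2N(n)\mathbf I_p\ \text{ for all }j.$$

Under Assumption 2, we also require $\|\boldsymbol\Phi_j(n)-N(n)\mathbf R_j\|\le N^{1-2\alpha}$. On $\mathcal A_n$ we have $\|\mathbf e(n)\|^2\asymp V(n)/N(n)\le N^{-\alpha}$, and so $\|\mathbf e(n)\|\le1$.

Let $\mathcal B_r=\bigcap_{n=r_0}^r\mathcal A_n$. By Lemma 5, $\mathcal B_t$ contains $\{Z\le N^{1-2\alpha}\}$. Hence

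$$E[(1+Z)^2;\mathcal B_t^c]\lesssim N^{2-k\alpha}\le N^{-2}.\tag{17}$$

*Step 3: contraction over a block.* Work on $\mathcal A_n$, with $n+m\le t$, and let

$$\Gamma=E\Big[\sum_{r=n+1}^{n+m}(D(r)+\Delta(r))\,\Big|\,\mathcal F_n\Big].$$

For $n<r\le n+m$, (12) and $a\asymp\theta q$ give

$$\sum_jE[\ell_j\epsilon_j^2|\mathcal G_r]\lesssim\frac{a(n)+\theta(t)D(r)}{N(n)},$$

$$\|\mathbf e(r-1)\|^2\sum_jP_r(\xi_j)\lesssim\|\mathbf e(n)\|^2[a(n)+D(r)]+\sum_{i=n+1}^{n+m}\Delta(i).$$

Summing (14) over the block and using (15), we obtain

$$E[V(n+m)|\mathcal F_n]\le V(n)-\Big(\nu_1-C\beta-\frac{C\theta(t)}{N(n)}\Big)\Gamma+Ca(n)\Big(\frac1{N(n)}+\beta\|\mathbf e(n)\|^2\Big),$$

where we take $\nu_1\le\nu_0$. Since $\theta(t)/N(n)\lesssim N^{-2\alpha}$, the factor multiplying $\Gamma$ is at least $\nu_1/2$ for small $\beta$ and large $N$. Lemma 3 with $f=1$, together with (12), gives $\Gamma\gtrsim a(n+m)\|\mathbf e(n)\|^2$.

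In the last term, write $a(n)=a(n+m)+[a(n)-a(n+m)]$. For small $\beta$, the part $C\beta a(n+m)\|\mathbf e(n)\|^2$ is at most $\nu_1\Gamma/4$. These restrictions on $\beta$, with the earlier ones, define $\rho_0$. With $\lambda(r)=a(r)/N(r-m)$, we conclude that for some $\nu_2\in(0,1]$,

$$E[V(n+m)|\mathcal F_n]\le[1-\nu_2\lambda(n+m)]V(n)+C\lambda(n+m)+C[a(n)-a(n+m)].$$

*Step 4: iteration.* Let $S$ be the sum of $\lambda(r)$ over $r=r_0+m,r_0+2m,\ldots,t$. The events $\mathcal B_r$ decrease, and the differences of $a$ total at most one. Iterating therefore gives

$$E[V(t);\mathcal B_t]\le e^{-\nu_2S}EV(r_0)+C.$$

For $r>r_0$ we have $a(r)\gtrsim\theta(r_0)q(r)$. Moreover,

$$\frac{mq(r)}{N(r-m)}\ge\sum_{i=r}^{r+m-1}\frac{q(i)}{N(i-1)}\ge\ln\frac{N(r+m-1)}{N(r-1)}.$$

The logarithms telescope. Combining this with Lemma 4 and (16) at time $r_0$ yields

$$S\gtrsim\theta(r_0)\ln N,\qquad\|V(r_0)\|_2\lesssim\|\mathbf e(0)\|^2+S^2.\tag{18}$$

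Thus $E[V(t);\mathcal B_t]\lesssim1+\|\mathbf e(0)\|^2$. Finally,

$$\mathrm{MSD}(t)\le\frac2{\mu N}E[V(t);\mathcal B_t]+\gamma E[Z;\mathcal B_t^c],$$

and (17) gives (8). ∎

### 4.4. Proof of Theorem 2

Keep the construction of Section 4.3 with $m=1$. As $t\to\infty$, the quantities $N$, $r_0$, $\tau(r_0)$ and $S$ all diverge. Below, $o(1)$ denotes a term with a deterministic bound that vanishes as $t\to\infty$, uniformly in $r_0<r\le t$.

In slot $r$, abbreviate $V=V(r-1)$, $N_-=N(r-1)$, $\lambda=a/N_-$ and $\bar D=E[D(r)|\mathcal F_{r-1}]$. We work on $\mathcal B_{r-1}$. There, $a$, $q/a$, $\theta/N_-$ and $\|\mathbf e\|$ are all $o(1)$, and

$$\boldsymbol\Phi_j(r-1)/N_-=\mathbf R_j+o(1),\qquad\|\mathbf e\|^2\asymp V/N_-,\qquad\bar D\gtrsim a\|\mathbf e\|^2\asymp\lambda V.\tag{19}$$

*Step 1: a second-moment bound for $V$.* Let $\Xi$ be the right side of (14) without the terms $\Delta(r)$ and $I(r)$. Then $0\le V(r)\le V+\Xi$. By (12), (15) and (19),

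$$E[\Xi|\mathcal F_{r-1}]\le-\nu_1\bar D/2+C\lambda,$$

$$E[\Xi^2|\mathcal F_{r-1}]\lesssim\big(\|\mathbf e\|^4+\theta\|\mathbf e\|^2+\theta^2/N_-^2\big)(q+\bar D)\lesssim(1+V)(\lambda+o(1)\bar D).$$

Consequently, for some $\nu_3\in(0,1]$,

$$\begin{aligned}E[(1+V(r))^2|\mathcal F_{r-1}]&\le(1+V)^2+(1+V)(C\lambda-\nu_1\bar D/2)\\&\le(1-\nu_3\lambda)(1+V)^2-\nu_3(1+V)(\lambda+\bar D)+C\lambda.\end{aligned}$$

The second line uses $\bar D\gtrsim\lambda V$ and Young's inequality. Put $G(r)=E[(1+V)(\lambda+\bar D);\mathcal B_{r-1}]$. Iterating and using (18) gives

$$E[(1+V(t))^2;\mathcal B_t]+\sum_{r=r_0+1}^tG(r)\prod_{i=r+1}^t(1-\nu_3\lambda(i))=O(1).\tag{20}$$

*Step 2: the weighted error.* Let $\mathcal J$ be the set of all nodes for CD-RLS-1, and the single node of interest for CD-RLS-2. Define

$$\mathbf z(r)=\sum_{j\in\mathcal J}\boldsymbol\Phi_j(r)\mathbf e_j(r),\qquad\boldsymbol\Pi(r)=\frac{\mathbf z(r)\mathbf z^T(r)}{N(r)},\qquad\mathbf K=\sum_{j\in\mathcal J}\sigma_j^2\mathbf R_j.$$

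By (2) and (3), the increment of $\mathbf z$ is

$$\mathbf d=\sum_{j\in\mathcal J}(c_j\mathbf h_j\epsilon_j-\beta b_j\boldsymbol\delta_j).\tag{21}$$

For CD-RLS-1 the multipliers cancel. For CD-RLS-2 their conditional mean is $O((q+\bar D)\|\mathbf e\|)$. By (13), $E[c_j\epsilon_j|\mathcal G_r]=-wu_j+O(\theta\xi_j\Psi_r(\xi_j))$. Hence Assumption 2 and (19) give

$$E[\mathbf d|\mathcal F_{r-1}]=-\lambda\mathbf z(r-1)+o(1)a\|\mathbf e\|+O(\theta\|\mathbf e\|\bar D).$$

For the second moment, (13) gives $E[c_j\epsilon_j^2|\mathcal G_r]=\sigma_j^2a+O(\theta D(r))$. Products from distinct nodes contribute $O(D(r))$, by conditional independence and $P'^2\le\xi P'\le\Psi$. By (12), the terms containing a multiplier contribute $O(\sqrt\theta(q+\bar D)\|\mathbf e\|)$. Thus

$$E[\mathbf{dd}^T|\mathcal F_{r-1}]=a\mathbf K+o(1)a+O(\theta\bar D).$$

We also have $\|\mathbf z(r-1)\|\lesssim N_-\|\mathbf e\|$, $\theta\|\mathbf e\|^2=o(1)V$ and $N_-/N(r)=1-o(1)\lambda$. Together these give

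$$E[\boldsymbol\Pi(r)|\mathcal F_{r-1}]=(1-2\lambda)\boldsymbol\Pi(r-1)+\lambda\mathbf K+o(1)(1+V)(\lambda+\bar D).$$

So $\mathbf Y(r)=E[\boldsymbol\Pi(r)-\mathbf K/2;\mathcal B_r]$ satisfies

$$\mathbf Y(r)=(1-2\lambda)\mathbf Y(r-1)+o(1)G(r)-E[\boldsymbol\Pi(r)-\mathbf K/2;\mathcal B_{r-1}\setminus\mathcal B_r].$$

Iterate from $r_0$ to $t$. The initial term is $O(S^2e^{-2S})$ by (18). The terms in $G$ total $o(1)$ by (20). The events $\mathcal B_{r-1}\setminus\mathcal B_r$ are disjoint subsets of $\mathcal B_t^c$, and $\|\boldsymbol\Pi(r)\|\lesssim(1+Z)^2$ by Lemma 5. So the last terms total $O(N^{-2})$ by (17). It follows that

$$E[\boldsymbol\Pi(t);\mathcal B_t]\to\mathbf K/2.\tag{22}$$

*Step 3: consensus in CD-RLS-1.* Let $\bar{\mathbf e}(r)=(\sum_{j\in\mathcal J}\boldsymbol\Phi_j(r))^{-1}\mathbf z(r)$. For CD-RLS-2 this is the error of the node of interest. For CD-RLS-1 it attains

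$$W(r)=\min_{\mathbf v}\sum_j(\mathbf e_j(r)-\mathbf v)^T\boldsymbol\Phi_j(r)(\mathbf e_j(r)-\mathbf v)\le V(r).$$

Put $\mathbf f_j=\mathbf e_j(r-1)-\bar{\mathbf e}(r-1)$. Since the graph is connected,

$$\sum_j\|\mathbf f_j\|^2\lesssim W(r-1)/N_-\lesssim\mathbf e^T\mathbf{Le}.$$

Choosing $\mathbf v=\bar{\mathbf e}(r-1)$ in $W(r)$ gives, with $T_j$ as in Lemma 2,

$$W(r)\le W(r-1)-2\beta\mathbf e^T\mathbf{Le}+\sum_j\big[c_j(\mathbf h_j^T\mathbf f_j)^2+2c_j(\epsilon_j-u_j)\mathbf h_j^T\mathbf f_j+T_j\big].$$

By Lemma 1, $P_r(\xi_j)=o(1)$, and

$$E[c_j(\epsilon_j-u_j)|\mathcal G_r]^2=\sigma_j^2\big(P_r'(\xi_j)+\xi_jP_r(\xi_j)\big)^2=o(1)\Psi_r(\xi_j).$$

Also $E[T_j|\mathcal F_{r-1}]\le C\lambda+o(1)(\bar D+\mathbf e^T\mathbf{Le})$. Hence the sum above has conditional mean at most $C\lambda+o(1)(\bar D+\mathbf e^T\mathbf{Le})$. Since $\lambda=o(1)/N_-$ and $\beta>0$ is fixed,

$$E[W(r)|\mathcal F_{r-1}]\le(1-\nu_4\beta/N_-)W(r-1)+o(1)/N_-+o(1)\bar D.$$

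For large $t$ we have $\nu_3\lambda\le\nu_4\beta/N_-\le1$. On iterating, the initial term vanishes by (18), the terms $o(1)/N_-$ total $o(1)$, and the last terms total $o(1)$ by (20). So $E[W(t);\mathcal B_t]\to0$, which implies

$$N\,E[\|\mathbf e_j(t)-\bar{\mathbf e}(t)\|^2;\mathcal B_t]\to0.$$

*Step 4: conclusion.* Let $\mathbf R_{\mathcal J}=\sum_{j\in\mathcal J}\mathbf R_j$. On $\mathcal B_t$,

$$N\bar{\mathbf e}(t)\bar{\mathbf e}^T(t)=\mathbf R_{\mathcal J}^{-1}\boldsymbol\Pi(t)\mathbf R_{\mathcal J}^{-1}+o(1)V(t).$$

By (17), $NE[\|\mathbf e(t)\|^2;\mathcal B_t^c]\to0$. Now (20), (22) and Step 3 give (10). ∎

### 4.5. Proof of Theorem 3

We use Lemmas 4 and 5 with $k=2$. Note that $\Lambda(t)\lesssim\ln^2t$ for $t\ge3$.

*Part (a).* Let $\varepsilon>0$ and $r\le t$. If $\eta\|\mathbf e(r-1)\|>\varepsilon$, then $P_r(\eta\|\mathbf e(r-1)\|)\ge Q(\tau(t)-\varepsilon)$. Therefore

$$\overline{\mathrm{MSD}}(t)\le\frac{\varepsilon^2}{\eta^2}+\frac{EB(t)}{tQ(\tau(t)-\varepsilon)}.$$

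Take $\varepsilon=\max\{g(t),0\}+4\ln\ln t/\sqrt{2\ln t}$. Mills' ratio gives $tQ(\tau(t)-\varepsilon)\gtrsim(\ln t)^{7/2}$. Lemma 4 then yields (11).

*Part (b).* Choose $\varepsilon>0$ with $g(r)\ge2\varepsilon$ for large $r$. Then $Q(\tau(r)-\varepsilon)\le r^{-1}e^{-\varepsilon\sqrt{2\ln r}}$ for large $r$, and this sequence is summable. So $N(t)$ is bounded, and the events

$$\mathcal C_n=\{|\epsilon_j(r)|\le\sigma_j(\tau(r)-\varepsilon)\text{ for all }j\text{ and all }r>n\}$$

have probability tending to one. Let $\varrho=\varepsilon\min_j\sigma_j/H$. On $\mathcal C_n$, node $j$ censors in every slot $r>n$ with $\|\mathbf e_j(r-1)\|\le\varrho$.

Suppose, for contradiction, that $\overline{\mathrm{MSD}}(t_i)\to0$ for some $t_i\to\infty$. We first show that almost surely only finitely many data are retained.

By Lemma 4, the average of $\mathrm{MSD}(r)+\sqrt{t_i}\,EI(r+1)$ over $t_i/2\le r<t_i$ tends to zero. Let $r_i$ minimize this quantity over that range. For CD-RLS-2, no node ever moves after $r_i$ on the event $\mathcal C_{r_i}\cap\{\|\mathbf e(r_i)\|\le\varrho\}$, whose probability tends to one.

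For CD-RLS-1, let $\mathbf v_i=J^{-1}\sum_j\mathbf e_j(r_i)$ and

$$F_i(r)=\sum_j(\mathbf e_j(r)-\mathbf v_i)^T\boldsymbol\Phi_j(r_i)(\mathbf e_j(r)-\mathbf v_i).$$

We have $E[\mathbf e^T(r_i)\mathbf{Le}(r_i)]=o(t_i^{-1/2})$, and Lemma 5 gives $E\|\boldsymbol\Phi_j(r_i)\|=O(\ln^2t_i)$. Thus both $F_i(r_i)$ and $\mathbf v_i$ tend to zero in probability. As long as all nodes censor, $F_i(r)$ does not increase, because $\beta\gamma\|\mathbf L\|\le2$. During that time,

$$\|\mathbf e_j(r)\|\le\|\mathbf v_i\|+\sqrt{\gamma F_i(r_i)}.$$

With probability tending to one, this bound is at most $\varrho$ and $\mathcal C_{r_i}$ occurs. By induction, no datum is then retained after $r_i$. This proves the finiteness claim for both strategies.

Now let $\boldsymbol\psi(r)=\sum_j\boldsymbol\Phi_j(r)\mathbf e_j(r)$ for CD-RLS-1, and $\boldsymbol\psi(r)=\mathbf e(r)$ for CD-RLS-2. Call a slot *active* if $c_j\mathbf h_j\ne\mathbf 0$ for some $j$. By (6) and $q(r)>0$, an active slot occurs with positive probability.

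Given $\mathcal G_r$, on each active censoring pattern, $\boldsymbol\psi(r)$ agrees with a nonconstant affine function of the Gaussian noise vector. There are finitely many patterns, so almost surely $\boldsymbol\psi(r)\ne\mathbf 0$ after every active slot. In an inactive slot, CD-RLS-1 leaves $\boldsymbol\psi$ unchanged by (21). CD-RLS-2 multiplies it by a matrix within distance $\beta\gamma\|\mathbf L\|<1$ of the identity, and this matrix is invertible.

Hence, with positive probability, the matrices $\boldsymbol\Phi_j(r)$ are eventually constant and $\boldsymbol\psi(r)$ is eventually a nonzero constant. On that event $\liminf_r\|\mathbf e(r)\|>0$. Fatou's lemma gives $\liminf_r\mathrm{MSD}(r)>0$, which contradicts $\overline{\mathrm{MSD}}(t_i)\to0$. ∎
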